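# A Sharp Threshold between Polylogarithmic and Polynomial Complexity for a Self-Adaptive Halpern Algorithm in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the number $N(\varepsilon)$ of iterations that Li's self-adaptive Halpern algorithm needs to reach residual $\varepsilon$ for the split feasibility problem $Ax\in Q$. The domain is 2-uniformly convex and 2-uniformly smooth, the solution set has interior, the step factor satisfies a smoothness restriction, and the anchoring coefficients decay geometrically. No error bound is assumed. Two numbers govern the answer: the Lipschitz distance $\delta$ from the inverse duality mapping to the identity of a Hilbert space, and the aspect ratio $\rho^*$ of the solution set seen from the limit. If $\delta\rho^*<1$, then $N(\varepsilon)$ is polylogarithmic, and we find the best exponent. In Hilbert space it is $\lceil R^2/r^2\rceil-1$ for a start within distance $R>r$ of the center of a ball of solutions of radius $r$. Beyond the threshold $\delta\rho^*=1$, a power of $1/\varepsilon$ can be necessary. A power less than one always suffices, but for every $\delta>0$ the necessary power can be arbitrarily close to one. The lower bounds hold for all sufficiently fast geometric anchoring, and each is attained by a single problem.

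## 1. Introduction

Let $E_1$ and $E_2$ be real Banach spaces, let $A:E_1\to E_2$ be bounded and linear, and let $Q\subset E_2$ be nonempty, closed, and convex. We consider the following form of the split feasibility problem of Censor and Elfving [1]:
$$\text{find a point of }\ \Gamma=\{x\in E_1:Ax\in Q\}.\tag{1}$$
Byrne's CQ algorithm [2] uses a step size that depends on $\|A\|$. López et al. [3] replaced it by a self-adaptive step of the type introduced by Polyak [4]. Ma et al. [5] treated the case in which $E_1$ is 2-uniformly convex and 2-uniformly smooth.

In that class of spaces, Li [6, Corollary 2] combined the self-adaptive step with a summable Halpern anchor. When the auxiliary mapping $S$ of [6] is the identity, the scheme is
$$\begin{cases}r_n=Ax_n-P_QAx_n,\\[2pt] J_1z_n=J_1x_n-\lambda\dfrac{\|r_n\|^2}{\|A^*J_2r_n\|_*^2}A^*J_2r_n,\\[6pt] J_1x_{n+1}=\alpha_nJ_1x_1+(1-\alpha_n)J_1z_n,\end{cases}\tag{2}$$
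with $z_n=x_n$ if $r_n=0$. There $\lambda$ is the reciprocal of a smoothness constant. Li proved strong convergence when $\Gamma$ has interior. The proof shows that $\{J_1x_n\}$ has finite length, as in Raik's theorem on Fejér sequences (see [7] for recent extensions). It follows that
$$N(\varepsilon)=\min\{n:\|r_n\|\le\varepsilon\}$$
is $O(1/\varepsilon)$. We ask how far this estimate can be improved.

An interior point gives linear convergence of cyclic projections [8]. Known improved rates for CQ and Polyak-type methods use regularity or growth conditions [9–11], and He et al. [11] show that several of the rates for Polyak's method are tight. An interior point of $\Gamma$ supplies no such condition, since $\operatorname{dist}(Ax,Q)$ may be arbitrarily flat at the boundary of $\Gamma$.

In this paper, we answer the question for (2) with geometrically decaying $\alpha_n$ and the step restriction (8) below. The space $E_1$ carries a Hilbert norm in which $J_1^{-1}-I$ has a Lipschitz constant $\delta<1$. Let $\rho^*$ be the infimum of $|x^*-p|/r$ over the balls $B(p,r)\subset\Gamma$, where $x^*=\lim x_n$. Put
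$$\rho_1=1,\qquad \rho_{k+1}^2=\rho_k^2+\frac{(1-\delta\rho_k)^2}{1-\delta^2}.\tag{3}$$
These numbers increase to $1/\delta$, and $\rho_k=\sqrt k$ when $\delta=0$. We prove the following.

1. Always $N(\varepsilon)=O(\varepsilon^{-\gamma})$ for some $\gamma<1$. If $\rho^*<\rho_{k+1}$, then $N(\varepsilon)=O(\log^k(1/\varepsilon))$.
2. For every $\rho>\rho_k$, some problem with $\rho^*<\rho$ has $N(\varepsilon)\ge c\log^k(1/\varepsilon)$.
3. For every $\rho>1/\delta$, some problem with $\rho^*<\rho$ has $N(\varepsilon)\ge c\,\varepsilon^{-\gamma}$ with $\gamma>0$. One can let $\gamma\to1$ as $\rho\to\infty$.

In the last two statements, the norm is part of the construction and $\alpha_n\le q^n$ for a suitable $q>0$. Thus there is a dimension-free polylogarithmic bound in Hilbert space, and arbitrarily small changes of norm within the class of [5, 6] destroy it.

Three ingredients adapt known ideas. The counting of directions is related to the perceptron argument [12]. The count of "flat" steps is related to Radzik's analysis of Newton's method in one variable [13]. Building a hard instance from a prescribed trajectory is standard in worst-case analysis [14]. Our lower bounds concern (2) and not all algorithms: methods that overshoot the cuts can terminate finitely under an interior condition [15].

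## 2. Preliminaries

Let $H$ be a real Hilbert space with norm $|\cdot|$. The symbol $B(p,r)$ always denotes a closed ball for this norm. Let $E=(H,\|\cdot\|)$ be a renorming, and identify $E^*$ with $(H,\|\cdot\|_*)$ through the inner product. Put $\Psi=\frac12\|\cdot\|_*^2$.

For $0\le\delta<1$, we call $E$ *$\delta$-Hilbertian* if $\Psi$ is differentiable and $\nabla\Psi-I$ is $\delta$-Lipschitz on $(H,|\cdot|)$. Then the duality mapping satisfies $J^{-1}=\nabla\Psi$, and
$$\tfrac{1-\delta}2|v|^2\le\Psi(\xi+v)-\Psi(\xi)-\langle J^{-1}\xi,v\rangle\le\tfrac{1+\delta}2|v|^2.\tag{4}$$
In particular, $(1-\delta)|v|^2\le\|v\|_*^2\le(1+\delta)|v|^2$. As usual, $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$.

The *smoothness constant* $\sigma(E)$ is the least $\sigma$ such that
$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+\sigma\|y\|^2\qquad(x,y\in E).$$
It is written $2k^2$ in [6]. For a $\delta$-Hilbertian space, (4) and conjugation show that $\sigma(E)$ and $\sigma(E^*)$ lie in $[1,(1+\delta)/(1-\delta)]$.

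**Lemma 1.** *A Banach space is 2-uniformly convex and 2-uniformly smooth if and only if it is $\delta$-Hilbertian for some Hilbert norm and some $\delta<1$.*

*Proof.* Such a space has type 2 and cotype 2, so it is isomorphic to a Hilbert space by Kwapień's theorem [16]. By Xu's characterizations [17], the middle term of (4) lies between $\frac m2|v|^2$ and $\frac M2|v|^2$ for some $0<m\le M$. Rescale the Hilbert norm so that $m+M=2$. This gives (4) with $\delta=(M-m)/2$. In a Hilbert space, (4) is equivalent to $\nabla\Psi-I$ being $\delta$-Lipschitz. The converse follows from (4), the same characterizations, and duality. □

**Lemma 2** (see [18, 19]). *Let $D\subset H$ be finite, $F:D\to\mathbb R$, $W:D\to H$, and $M>0$. Suppose that, for all $\xi,\zeta\in D$,*
$$F(\zeta)\le F(\xi)+\tfrac12\langle W(\xi)+W(\zeta),\zeta-\xi\rangle+\tfrac M4|\xi-\zeta|^2-\tfrac1{4M}|W(\xi)-W(\zeta)|^2.$$
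*Then some $G:H\to\mathbb R$ with $M$-Lipschitz gradient satisfies $G=F$ and $\nabla G=W$ on $D$.*

**Lemma 3.** *For each $\eta>0$, there is $\vartheta\in(0,1)$ with the following property. Let $F_0,F_1$ have $M$-Lipschitz gradients and agree to first order at $\zeta$, and let $R>0$. Then some $F$ with $(1+\eta)M$-Lipschitz gradient equals $F_1$ on $B(\zeta,\vartheta R)$ and equals $F_0$ outside $B(\zeta,R)$.*

*Proof.* Take $\zeta=0$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $T\ge1$, put $\chi(z)=\psi(T^{-1}\log(R/|z|))$, with $\chi(0)=1$. Then $|\nabla\chi|\le C/(T|z|)$ and $\|\nabla^2\chi\|\le C/(T|z|^2)$.

The difference $D=F_1-F_0$ satisfies $|D|\le M|z|^2$ and $|\nabla D|\le2M|z|$. For $F=F_0+\chi D$, we have
$$\nabla F=\chi\nabla F_1+(1-\chi)\nabla F_0+D\nabla\chi.$$
Its local Lipschitz constant is at most $M+2|\nabla\chi||\nabla D|+|D|\|\nabla^2\chi\|\le M(1+5C/T)$. Take $T$ large and $\vartheta=e^{-T}$. □

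Finally, define
$$\Phi_\delta(\rho)^2=\rho^2+\frac{(1-\delta\rho)^2}{1-\delta^2}=1+\frac{(\rho-\delta)^2}{1-\delta^2}.$$
The positive function $\Phi_\delta$ is increasing on $[\delta,\infty)$, and $\Phi_\delta(\rho)>\rho$ unless $\delta\rho=1$. Hence the numbers $\rho_k=\rho_k(\delta)$ in (3) increase strictly to $1/\delta$, where $1/0=\infty$. If $u,w$ are unit vectors and $Z=(1-\delta\rho)u+(\rho-\delta)w$, expansion gives
$$|Z|^2=(1-\delta^2)^2\Phi_\delta(\rho)^2+2(1-\delta\rho)(\rho-\delta)(\langle u,w\rangle-\delta).\tag{5}$$

## 3. Main Results

In this section, $E_1$ is $\delta$-Hilbertian, $E_2$ is smooth, strictly convex, and reflexive, and $\Gamma$ has interior. The sequence $\{x_n\}$ is generated by (2), with $\lambda\in(0,2]$ and $\alpha_n\in[0,1)$.

Write $g(x)=\operatorname{dist}(Ax,Q)$, $\xi_n=J_1x_n$, and $v_n=J_1z_n-\xi_n$. When $r_n\ne0$, put $h_n=A^*J_2r_n/\|r_n\|$. The characterization $\langle P_QAx_n-y,J_2r_n\rangle\ge0$ for $y\in Q$ gives
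$$g(x)\ge g(x_n)+\langle h_n,x-x_n\rangle\qquad(x\in E_1).\tag{6}$$
Thus $h_n\ne0$. With $\|A\|$ computed from the Hilbert norm,
$$v_n=-\frac{\lambda g(x_n)}{\|h_n\|_*^2}h_n,\qquad |v_n|\ge\frac{\lambda g(x_n)}{2|h_n|}\ge\frac{\lambda g(x_n)}{2\|A\|}.\tag{7}$$

For the upper bounds, we assume
$$\lambda\,\sigma(E_1^*)\le2.\tag{8}$$
The proof in [6] applies the smoothness inequality in $E_1^*$, and its choice of $\lambda$ satisfies (8) when the constant is taken from that space. If $\delta\le1/3$, then $\lambda=1/\sigma(E_1)$ also satisfies (8).

The first lemma is Li's convergence argument in the form that we need.

**Lemma 4.** *Assume (8) and $\sum\alpha_n<\infty$, and let $B(p,r)\subset\Gamma$. Then $\langle v_n,p-x_n\rangle\ge r|v_n|$ and*
$$\phi(p,x_{n+1})\le\alpha_n\phi(p,x_1)+(1-\alpha_n)\big(\phi(p,x_n)-2r|v_n|\big).\tag{9}$$
*Moreover, $\xi_{n+1}-\xi_n=v_n+O(\alpha_n)$, $\sum|\xi_{n+1}-\xi_n|<\infty$, and $x_n\to x^*\in\Gamma$.*

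*Proof.* If $r_n\ne0$, apply (6) at $p+rh_n/|h_n|$ to obtain
$$\langle v_n,p-x_n\rangle\ge r|v_n|+\|v_n\|_*^2/\lambda.$$
This is trivial if $r_n=0$. By (8),
$$\phi(p,z_n)\le\phi(p,x_n)-2\langle v_n,p-x_n\rangle+\sigma(E_1^*)\|v_n\|_*^2\le\phi(p,x_n)-2r|v_n|.$$
Convexity of $\phi(p,J_1^{-1}\cdot)$ gives (9). Hence $\{x_n\}$ and $\{z_n\}$ are bounded and $\sum|v_n|<\infty$. The remaining assertions follow from (7) and $\xi_{n+1}-\xi_n=v_n+\alpha_n(\xi_1-J_1z_n)$. □

Whenever $x_n\to x^*$, set
$$\rho^*=\inf\{|x^*-p|/r:B(p,r)\subset\Gamma,\ r>0\}.$$

The next lemma says that directions confined to a spherical cap lie in a smaller cap if they are almost nonacute to an earlier displacement.

**Lemma 5.** *Let $\rho'>\delta$, $\delta\rho'\le1$, and $0<\rho<\Phi_\delta(\rho')$. There is $\eta_0>0$ with the following property. Let $e,u$ be unit vectors with $\langle u,e\rangle\ge1/\rho$, and let $|y-u|\le\delta$. Let $D$ be a nonempty finite set of unit vectors with*
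$$\langle d,e\rangle\ge1/\rho,\qquad\langle d,y\rangle\le\eta_0\qquad(d\in D).$$
*Then some unit vector $e'$ satisfies $\langle d,e'\rangle\ge1/\rho'$ for all $d\in D$.*

*Proof.* Let $w$ be the point of least norm in the convex hull of $D$. Then $|w|\ge\langle w,e\rangle\ge1/\rho$. For $e'=w/|w|$, we have $\langle d,e'\rangle\ge|w|$ on $D$.

Suppose that $|w|<1/\rho'$. Then $\langle e',e\rangle\ge\rho'/\rho$ and $\langle u,e'\rangle\le\delta+\eta_0\rho$. The vector $Z=(1-\delta\rho')u+(\rho'-\delta)e'$ satisfies
$$\rho|Z|\ge\rho\langle Z,e\rangle\ge1-2\delta\rho'+\rho'^2=(1-\delta^2)\Phi_\delta(\rho')^2.$$
By (5), $|Z|\le(1-\delta^2)\Phi_\delta(\rho')+O(\eta_0)$. For small $\eta_0$, this contradicts $\rho<\Phi_\delta(\rho')$. □

Let $I$ be a finite interval of indices, and write $\xi_{n+1}-\xi_n=s_nd_n$ with $|d_n|=1$ and $s_n>0$. Put $x_n=J_1^{-1}\xi_n$ and $t_n-t_m=\sum_{m\le j<n}s_j$. We call $I$ a *$(\rho,K,\eta)$-string* if there are a unit vector $e$ and numbers $0<g_n\le s_n$ such that
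$$\langle d_n,e\rangle\ge\frac1\rho\quad(n\in I),\qquad\langle d_n,x_n-x_m\rangle\le K\frac{g_m}{g_n}s_n+\eta(t_n-t_m)\quad(m<n\text{ in }I).\tag{10}$$
Subintervals of strings are strings. Write $\ell(I)=\sum_Is_n$ and $g_I=\min_Ig_n$.

**Lemma 6.** *Fix $\delta<1$ and $\rho,K>0$.*

*(a) There are $\eta,C>0$ and $\gamma<1$ such that every nonempty $(\rho,K,\eta)$-string satisfies $\#I\le C(\ell(I)/g_I)^\gamma$.*

*(b) If $k\ge0$ and $\rho<\rho_{k+1}$, there are $\eta,C>0$ such that $\#I\le C\Lambda^k$ for every $(\rho,K,\eta)$-string with $g_I\ge e^{-\Lambda}$, $\ell(I)\le e^\Lambda$, and $\Lambda\ge1$.*

*Proof.* (a) We may assume $\rho\ge1$. Take $\eta=(1-\delta)/(4\rho^2)$. Let $m$ be the first index with $g_m\le2g_I$. Let $I'=\{m,\dots,b-1\}$ be the part of $I$ starting at $m$, and put $\ell'=\ell(I')$.

The cap condition gives $|\xi_b-\xi_m|\ge\ell'/\rho$. Using both sides of (4) and then (10), we obtain
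$$\begin{aligned}\frac{1-\delta}{2\rho^2}\ell'^2&\le\Psi(\xi_b)-\Psi(\xi_m)-\langle x_m,\xi_b-\xi_m\rangle\\&\le\sum_{I'}\big(s_n\langle d_n,x_n-x_m\rangle+s_n^2\big)\le(2K+1)\sum_{I'}s_n^2+\eta\ell'^2.\end{aligned}$$
So some $n\in I'$ has $s_n\ge c\ell'$, where $c=\eta/(2K+1)\le1/4$.

Remove this index. What remains consists of the interval before $m$ and two parts of $I'$. On the first of these, $g_j>2g_I$. With $X(I)=\ell(I)/g_I\ge1$ and $X(\emptyset)=0$, the three values of $X$ therefore sum to at most $(1-c)X(I)$.

Choose $\gamma\in(0,1)$ with $c_1=3^{1-\gamma}(1-c)^\gamma<1$, and put $C=1/(1-c_1)$. Induction on $\#I$ and concavity give
$$\#I\le1+Cc_1X(I)^\gamma\le CX(I)^\gamma.$$

(b) We use induction on $k$. For $k=0$, the string is empty because $\rho<1$. For $k\ge1$, choose $\rho'\in(\delta,\rho_k)$ with $\Phi_\delta(\rho')>\rho$. Take $\eta\le1$ small enough for the inductive statement at $\rho'$, and with $5\eta\rho\le\eta_0$ from Lemma 5.

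For $n\in I$ other than the first index, set
$$L_n=\frac{g_n}{s_n},\qquad q_n=\min_{m\in I,\ m<n}\frac{g_m}{t_n-t_m}.$$
Both numbers lie in $[e^{-2\Lambda},1]$, and $q_n$ is nonincreasing. Call $n$ *flat* if $L_n\le K'q_n$, where $K'=2K/\eta$.

*There are $O(\Lambda)$ flat indices.* Split them into consecutive groups of $W=\lceil2K'\rceil$ indices, ignoring an incomplete last group. Let $M_i$ be the largest $L_n$ in group $i$, and let $\mu_i$ be the smallest $s_n$ there.

For flat $m<n$, we have $L_n(t_n-t_m)\le K'L_ms_m$. Take $m$ realizing $\mu_i$ and $n$ realizing $M_{i+2}$. Since $t_n-t_m\ge W\mu_{i+1}$,
$$M_{i+2}\mu_{i+1}\le\tfrac12M_i\mu_i.$$
Thus $M_{i+1}M_i\mu_i$ is at least halved when $i$ increases by one. It lies in $[e^{-5\Lambda},e^\Lambda]$, which proves the claim.

Delete the first index and the flat indices. Cut the remaining intervals wherever $\lfloor\log_{1+\eta}q_n\rfloor$ changes. This produces $O(\Lambda)$ intervals, which we call blocks.

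*Each block is a $(\rho',K,\eta)$-string.* Let $n$ be its first index, let $m$ realize $q_n$, and put $\ell=t_n-t_m$. For $j$ in the block,
$$\frac{g_m}{(1+\eta)\ell}=\frac{q_n}{1+\eta}\le q_j\le\frac{g_m}{t_j-t_m},$$
so $t_j-t_n\le\eta\ell$. As $j$ is not flat, we also have $Kg_m/L_j\le\eta\ell$. Therefore (10) and $|x_j-x_n|\le2(t_j-t_n)$ give
$$\langle d_j,x_n-x_m\rangle\le\eta\ell+\eta(1+\eta)\ell+2\eta\ell\le5\eta\ell.$$
Since $\ell/\rho\le|\xi_n-\xi_m|\le\ell$, Lemma 5 applies to the directions of the block, with
$$u=\frac{\xi_n-\xi_m}{|\xi_n-\xi_m|},\qquad y=\frac{x_n-x_m}{|\xi_n-\xi_m|}.$$
This proves the claim. By induction, each block has $O(\Lambda^{k-1})$ indices, and (b) follows. □

**Theorem 1.** *Assume (8) and $\alpha_n=O(q^n)$ for some $q<1$. As $\varepsilon\to0$, the following hold, with implied constants depending on the problem and the parameters.*

*(a) If $\rho^*<\rho$, then $N(\varepsilon)=O(\varepsilon^{-\gamma})$ for some $\gamma<1$ depending only on $\delta,\lambda,\rho$.*

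*(b) If $k\ge1$ and $\rho^*<\rho_{k+1}(\delta)$, then $N(\varepsilon)=O(\log^k(1/\varepsilon))$. In particular, $N(\varepsilon)$ is at most polylogarithmic whenever $\delta\rho^*<1$.*

*Proof.* We may assume that no $r_n$ vanishes. In case (b), choose $\rho\in(\rho^*,\rho_{k+1})$. Choose $B(p,r)\subset\Gamma$ with $|x^*-p|<\rho r$. Since $x_n\notin\Gamma$, we have $x^*\ne p$. Put $e=(p-x^*)/|p-x^*|$.

Consider the indices $n_0\le n<N(\varepsilon)$, where $n_0=\lceil C_0\log(1/\varepsilon)\rceil$. If $C_0$ is large, Lemma 4 and (7) give $|\xi_{n+1}-\xi_n-v_n|\le\varepsilon|v_n|$ for these indices. Hence
$$d_n=v_n/|v_n|+O(\varepsilon),\qquad s_n\ge|v_n|/2.$$
By Lemma 4,
$$\langle v_n/|v_n|,e\rangle\ge\frac{r-|x_n-x^*|}{|p-x^*|}.$$
By (6) and (7),
$$\Big\langle\frac{v_n}{|v_n|},x_n-x_m\Big\rangle\le\frac{g(x_m)}{|h_n|}\le\frac4\lambda\,\frac{g(x_m)}{g(x_n)}\,s_n.$$

Consequently, for any fixed $\eta>0$ and all small $\varepsilon$, these indices form a $(\rho,4/\lambda,\eta)$-string with $g_n=\lambda g(x_n)/(4\|A\|)$. Its length $\ell(I)$ is bounded independently of $\varepsilon$, and $g_I\ge c\varepsilon$. Apply Lemma 6. □

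We now turn to the lower bounds. Fix $\lambda\in(0,2]$; condition (8) is no longer needed. We first construct trajectories, and then a space and a problem that produce them.

A *chain* of length $N\le\infty$ in a Hilbert space $V\cong\ell_2$ consists of points $\xi_1,\dots,\xi_{N+1}$, values $g_1,\dots,g_N>0$, and a function $G$ with $\delta$-Lipschitz gradient. The last point is absent when $N=\infty$. Put
$$y_n=\xi_n+\nabla G(\xi_n),\qquad v_n=\xi_{n+1}-\xi_n\ne0,\qquad s_n=|v_n|,\qquad L_n=g_n/s_n,$$
$$\ell_n(y)=g_n\big(1-\lambda\langle v_n,y-y_n\rangle/s_n^2\big).$$
The chain has *parameters* $(\delta,\rho)$, unit *axis* $e$, and *margin* $c>0$ if the following hold.

- **(C1)** $\langle v_n,e\rangle\ge s_n/\rho$, $L_n\le1$, and $\sum s_n\le1$.
- **(C2)** $g_m-\ell_n(y_m)\ge c(L_m^2+L_n^2)(g_m+g_n)$ for distinct $m,n\le N$.
- **(C3)** If $N<\infty$, there is a *terminal value* $g_*>0$ such that $g_n\ge(1+c)g_*$ and $\ell_n(y_{N+1})\le g_*-cg_n$ for all $n\le N$.

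By translating and adding an affine function to $G$, we may assume $\xi_1=0$, $G(0)=0$, and $\nabla G(0)=0$. We may also rescale the values, and rescale lengths through $G\mapsto\omega^2G(\cdot/\omega)$. It therefore suffices to verify (C1) with constants in place of the two bounds $1$. Note that an inequality $g_m-\ell_n(y_m)\ge c(g_m+g_n)$ implies (C2), with another $c$.

A *family* with lengths $N_0(\tau)$ assigns to each $\tau\in(0,1]$ a chain of finite length $N_0(\tau)$ with $g_*\ge\tau$. Its chains have common parameters, axis, and margin. The empty chain, with $g_*=1$, is allowed. An infinite chain *generates* a family if the nonempty members are initial segments of it and $g_n\ge q_0^n$ for some $q_0>0$ and all $n$.

**Lemma 7.** *Let $a\ge3$.*

*(a) Some infinite chain with parameters $(0,1)$ generates a family with $N_0(\tau)\ge c\log(1/\tau)$ for small $\tau$.*

*(b) Suppose that a family has parameters $(\delta',\rho')$ and lengths $N'(\tau)$, where $\delta'<1\le\rho'$. Let $0\le\delta_0\le\delta'$, $\delta_0\rho'\le1$, and $\eta>0$. Then some infinite chain with parameters $((1+\eta)\delta',\Phi_{\delta_0}(\rho')+\eta)$ generates a family with*
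$$N_0(\tau)\ge\sum_{i\ge0:\ \theta^{ai}\ge C\tau}N'(\theta^{(a-2)i}),\tag{11}$$
*where $\theta\in(0,1)$ and $C$ are constants.*

*Proof.* For $\theta\in(0,1)$, put $t_i=\theta^i$, $i\ge0$. Strict convexity and homogeneity give $c_1=c_1(a,\theta)>0$ such that
$$t_j^a-t_i^a-at_i^{a-1}(t_j-t_i)\ge c_1\max(t_i,t_j)^a\qquad(i\ne j).\tag{12}$$

(a) Take $\theta=1-\lambda/a$, $G=0$, points $-t_ie$, and values $t_i^a$. The affine functions $\ell_n$ are the tangents of $t^a$. So (12) gives (C2), and it gives (C3) for each initial segment with the next value as terminal value.

(b) We insert a copy of a given chain at each point of a slightly curved version of the chain in (a).

*Step 1: the outer points.* Let $V'$, $e'$, and $c'$ be the space, axis, and margin of the given family. Put $V=V'\oplus\mathbb Rf$ with $|f|=1$, and set
$$\kappa=\sqrt{1-\delta_0^2},\qquad u=\delta_0e'+\kappa f,\qquad\theta=1-\lambda\kappa^2/a.$$
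Let $M$ be $-\delta_0$ times the orthogonal reflection exchanging $u$ and $e'$. Then $M$ is symmetric, $\|M\|=\delta_0$, and $(I+M)u=\kappa f$.

We shall choose a small $\beta>0$, and afterwards a small $\omega>0$. Constants in $O(\cdot)$ are independent of $\beta$, $\omega$, and the indices. Define
$$P(t)=-\kappa tf+\beta t^2e',\qquad\zeta_i=(I+M)^{-1}P(t_i)=-t_iu+O(\beta t_i^2).$$
Let $O_i$ be the rotation of the plane of $f,e'$ that takes $f$ to the direction of $-P'(t_i)$. Its angle is $O(\beta)$, and $O_iV'\perp P'(t_i)$. Hence, for unit $d\in V'$ with $\langle d,e'\rangle\ge1/\rho'$,
$$\langle O_id,P(t_j)-P(t_i)\rangle=\beta(t_j-t_i)^2\langle O_id,e'\rangle\ge\frac{\beta(t_j-t_i)^2}{2\rho'}.\tag{13}$$

*Step 2: the rounds.* For round $i$, take the given chain for $\tau=t_i^{a-2}$. Denote its length by $N_i$ and its data by primes. Put $R_i=\omega t_i^2$, and list the points
$$\zeta_i+R_iO_i\xi'_l,\qquad1\le l\le N_i+1.$$
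The first $N_i$ indices are *inner* and receive the values $t_i^ag'_l/g'_*$. The last is *outer* and receives the value $t_i^a$. Its step ends at $\zeta_{i+1}$, where the next round begins.

Extend $G'$ to $V$ so that it is constant in the direction $f$. Start from $G(\xi)=\frac12\langle M\xi,\xi\rangle$. Use Lemma 3 in $B(\zeta_i,R_i/\vartheta)$ to arrange that
$$G(\zeta_i+z)=\tfrac12\langle M\zeta_i,\zeta_i\rangle+\langle M\zeta_i,z\rangle+R_i^2G'(O_i^{-1}z/R_i)\qquad(|z|\le R_i).$$
For small $\omega$, these balls are disjoint. After finitely many modifications, the gradient is $(1+\eta)\delta'$-Lipschitz. At every point, the value and the gradient eventually stop changing, so the limit function has the same property. The points $y_n$ in round $i$ are
$$P(t_i)+R_iO_iy'_l,\qquad|y'_l|\le2.$$

*Step 3: condition (C1).* The outer step of round $i$ is
$$v_n=(1-\theta)t_i\big(u+O(\beta+\omega)\big).\tag{14}$$
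Inner steps satisfy $L_n\le L'_l/\omega$, because $g'_*\ge t_i^{a-2}$. Thus the $L_n$ and the total length are bounded.

Let $e$ be the direction of $Z=(1-\delta_0\rho')u+(\rho'-\delta_0)e'$. By (5), $|Z|=\kappa^2\Phi_{\delta_0}(\rho')$. Also, $\langle u,Z\rangle=\kappa^2$ and $\langle d,Z\rangle=\kappa^2\rho'\langle d,e'\rangle$ for $d\in V'$. So all new directions have inner product at least $1/\Phi_{\delta_0}(\rho')-O(\beta+\omega)$ with $e$, as required.

*Step 4: condition (C2).* Let $n$ belong to round $i$ and $m$ to round $j$. Put $t=\max(t_i,t_j)$. If $i=j$ and both indices are inner, (C2) is inherited with margin $c'\omega^2$. In the four other cases, we prove
$$g_m-\ell_n(y_m)\ge c(g_m+g_n).\tag{15}$$

If $i=j$, $n$ is inner, and $m$ is outer, then (15) follows from (C3) for the inserted chain.

If $i=j$, $n$ is outer, and $m$ is inner, then $\ell_n(y_m)\le(1+O(\omega))g_n$ by (14), whereas $g_m\ge(1+c')g_n$. This gives (15).

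If $i\ne j$ and $n$ is inner, then $s_n\le\omega t^2$. By (13), for small $\omega$,
$$\langle v_n/s_n,y_m-y_n\rangle\ge\Big(\frac{\beta(1-\theta)^2}{2\rho'}-4\omega\Big)t^2\ge\frac{2s_n}\lambda.$$
Hence $\ell_n(y_m)\le-g_n$, which gives (15).

If $i\ne j$ and $n$ is outer, then $y_m-y_n=(t_i-t_j)(\kappa f+O(\beta+\omega))$. By (14) and the choice of $\theta$,
$$\ell_n(y_m)=t_i^a+at_i^{a-1}(t_j-t_i)+O(\beta+\omega)t^a.$$
For small $\beta$ and $\omega$, (12) bounds this by $t_j^a-\frac12c_1t^a$. Since $g_m\ge t_j^a$, (15) follows.

*Step 5: the family.* Stop at the outer index of round $i$, and use its value $t_i^a$ as the terminal value. Every earlier value is at least $\min(1+c',\theta^{-a})t_i^a$. Together with (15), this proves (C3). The segment has at least $N_0'+\dots+N_i'$ steps, where $N_j'=N'(t_j^{a-2})$. Every round is nonempty, so $g_n\ge\theta^{an}$. Rescaling gives (11). □

The next family uses the freedom in $G$ to cancel all the motion along the axis.

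**Lemma 8.** *Let $b>2$, $\rho'>1$, and $K>b/(b-2)$. There is a family with parameters $(K/\rho',\rho')$ and $N_0(\tau)\ge c\,\tau^{-1/\log_2b}$ for small $\tau$.*

*Proof.* Choose $c_0\in(0,1/4]$ with $b/((b-2)\sqrt{1-2c_0})\le K$. Fix $J\ge1$. For $1\le n\le N=2^J-1$, let $2^{\nu(n)}$ be the largest power of $2$ dividing $n$, and put
$$a_n=b^{\nu(n)-J},\qquad\pi(n)=n-2^{\nu(n)}.$$
If $\pi(n)>0$, we call it the parent of $n$. The children of $n$ are the numbers $n+2^i$ with $i<\nu(n)$.

Choose vectors $w_n\perp e$ with
$$|w_n|^2=a_n^2,\qquad\langle w_n,w_{\pi(n)}\rangle=-c_0a_n^2\quad(\pi(n)>0),$$
and with all other pairs orthogonal. They exist because the absolute off-diagonal row sums of the normalized Gram matrix are at most $c_0(1/b+1/(b-1))\le2c_0$. The same bound shows that, for every interval $I$,
$$\Big|\sum_Iw_n\Big|^2\ge(1-2c_0)\sum_Ia_n^2.$$
If $\nu$ is the largest value of $\nu(n)$ on $I$, then $I$ contains at most $2^j$ indices with $\nu(n)=\nu-j$. Consequently,
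$$\sum_Ia_n\le\frac b{b-2}\max_Ia_n\le K\Big|\sum_Iw_n\Big|.\tag{16}$$

Put $\chi=(\rho'^2-1)^{-1/2}$ and
$$y_n=\sum_{j<n}w_j,\qquad H_n=\chi\sum_{j<n}a_j,\qquad\xi_n=y_n+H_ne.$$
Then $s_n=a_n\sqrt{1+\chi^2}$ and $\langle v_n,e\rangle=s_n/\rho'$. By (16),
$$|H_m-H_n|\le\frac{\chi K}{\sqrt{1+\chi^2K^2}}|\xi_m-\xi_n|\le\frac K{\rho'}|\xi_m-\xi_n|.$$
Prescribe $F(\xi_n)=-H_n^2/2$ and $W(\xi_n)=-H_ne$. These data satisfy
$$F(\xi_m)-F(\xi_n)=\tfrac12\langle W(\xi_m)+W(\xi_n),\xi_m-\xi_n\rangle.$$
Hence Lemma 2 gives $G$ with $(K/\rho')$-Lipschitz gradient and $\xi_n+\nabla G(\xi_n)=y_n$.

Set $\mu=\lambda c_0/(4(1+\chi^2))\le1/8$ and
$$g_n=b^{-J}(1+\mu4^{-\nu(n)}),\qquad g_*=b^{-J}(1-\mu).$$
Then $L_n\le2b^{-\nu(n)}$, and the total length is bounded independently of $J$.

If $m>n$, then $\langle w_n,y_m-y_n\rangle\ge(1-c_0/3)a_n^2\ge c_0a_n^2$. If $m\le\pi(n)$, this inner product equals $c_0a_n^2$. In both cases,
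$$\ell_n(y_m)\le(1-4\mu)g_n\le b^{-J}(1-3\mu).$$
This proves (C3), and it proves (C2) for these pairs.

In the remaining case $\pi(n)<m<n$, the inner product is zero and $\nu(m)<\nu(n)$. Thus
$$g_m-\ell_n(y_m)=g_m-g_n\ge\tfrac34\mu b^{-J}4^{-\nu(m)}.$$
Since $L_m^2+L_n^2\le8\cdot4^{-\nu(m)}$, (C2) holds with a margin independent of $J$. Rescale, and for each $\tau$ take the largest $J$ for which $g_*\ge\tau$, or the empty chain if there is none. □

**Lemma 9.** *Let an infinite chain with parameters $(\delta',\rho')$ generate a family with lengths $N_0(\tau)$. Let $\rho>\rho'$, and suppose that $\delta'<\delta<1$ or $\delta'=\delta=0$. There are a $\delta$-Hilbertian renorming $E_1$ of $\ell_2$, a Hilbert space $E_2$, an operator $A$, points $x_1,p$, and constants $q\in(0,1)$, $C$ with the following property. For every sequence $0\le\alpha_n\le q^n$, there is a closed convex set $Q$ for which (2) converges to a point of $\Gamma$ and*
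$$B(p,1)\subset\Gamma,\qquad\sup_n|x_n-p|<\rho,\qquad N(\varepsilon)\ge N_0(C\varepsilon)\ \text{ for small }\varepsilon.$$

*Proof.* *Step 1: the norm.* Normalize the chain at $\xi_1=0$. Multiply its lengths and values by a small $\omega>0$; this preserves $L_n$ and (C2). By Lemma 3, we may assume that $G$ vanishes outside $B(0,R_0)$, where $R_0=\omega/\vartheta\le1$, and that $\nabla G$ is $\delta_1$-Lipschitz with $\delta_1=(1+\eta)\delta'$. The gradients at the points of the chain are unchanged.

On $H=\mathbb Rf\oplus V$, define
$$\widehat G(tf+z)=t^2G(z/t)\quad(t\ne0),\qquad\widehat G(z)=0\quad(z\in V).$$
For $t\ne0$, we have $\nabla\widehat G(tf+z)=t\,\Theta(z/t)$, where
$$\Theta(z)=\big(2G(z)-\langle\nabla G(z),z\rangle\big)f+\nabla G(z).$$
The map $\Theta$ vanishes outside $B(0,R_0)$, is bounded by $3\delta_1R_0$, and is $\delta_1(1+4R_0)$-Lipschitz. Hence the local Lipschitz constant of $\nabla\widehat G$ is at most
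$$3\delta_1R_0+\delta_1(1+4R_0)(1+R_0)\le\delta_1(1+12R_0).$$
Also, $\widehat G$ vanishes near each nonzero point of $V$, and its gradient is continuous at $0$. For small $\eta$ and $\omega$, it follows that $\nabla\widehat G$ is $\delta$-Lipschitz on $H$.

The function $\Psi=\frac12|\cdot|^2+\widehat G$ is even, 2-homogeneous, and strongly convex. Thus $\|\cdot\|_*=\sqrt{2\Psi}$ is the dual norm of a $\delta$-Hilbertian space $E_1$. On $V$, we have $\|\cdot\|_*=|\cdot|$. Define
$$x_n=J_1^{-1}(f+\xi_n)=y_n+(1+O(\omega^2))f.$$

*Step 2: the anchor.* Put
$$\widetilde v_n=v_n+\frac{\alpha_n}{1-\alpha_n}\xi_{n+1},\qquad\text{so that}\qquad J_1x_{n+1}=\alpha_nJ_1x_1+(1-\alpha_n)(J_1x_n+\widetilde v_n).\tag{17}$$
Define $\widetilde\ell_n$ like $\ell_n$, with $\widetilde v_n$ in place of $v_n$ and $|\widetilde v_n|$ in place of $s_n$.

For any $c_2\in(0,1/4]$, we can choose $q$ so that $\alpha_n\le c_2g_n^2$ for all $n$. Since $g_n\le s_n\le1$, this gives $|\widetilde v_n-v_n|\le2c_2g_n^2\le2c_2s_n$ and
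$$\Big|\frac{\widetilde v_n}{|\widetilde v_n|^2}-\frac{v_n}{s_n^2}\Big|=\frac{|\widetilde v_n-v_n|}{|\widetilde v_n|s_n}\le4c_2L_n^2.$$
Therefore $|\widetilde\ell_n(y_m)-\ell_n(y_m)|\le16c_2L_n^2g_n$. For small $c_2$, the functions $\widetilde\ell_n$ satisfy (C2) with margin $c/2$. Moreover, $|\nabla\widetilde\ell_n|\le4L_n$.

*Step 3: the problem.* Choose $\mu\in(0,1/8]$ with $32\mu^2\le c/2$. Put $E_2=V\oplus\mathbb R$, $A(tf+z)=(z,0)$, and
$$b_n=\mu\nabla\widetilde\ell_n,\qquad u_n=\big(b_n,\sqrt{1-|b_n|^2}\big),$$
$$Q=\bigcap_n\Big\{(z,s):\mu\widetilde\ell_n(z)+s\sqrt{1-|b_n|^2}\le0\Big\}.$$
The projection of $Ax_m=(y_m,0)$ onto the $m$th half-space is $Ax_m-\mu g_mu_m$. At this point, the function defining the $n$th half-space has the value
$$-\mu\big(g_m-\widetilde\ell_n(y_m)\big)+\tfrac12\mu g_m|u_m-u_n|^2.$$
This is nonpositive by (C2), because
$$\tfrac12|u_m-u_n|^2\le2(|b_m|^2+|b_n|^2)\le32\mu^2(L_m^2+L_n^2).$$
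So the point lies in $Q$ and equals $P_QAx_m$. Thus $\|r_m\|=\mu g_m$ and $h_m=b_m\in V$, and the step in (7) is
$$-\lambda\mu g_mb_m/|b_m|^2=\widetilde v_m.$$
By (17), $\{x_n\}$ is exactly the sequence generated by (2). It converges, and its limit lies in $\Gamma$ because $g_n\le s_n\to0$. Since $g_n>\omega\tau$ for $n\le N_0(\tau)$, the bound on $N(\varepsilon)$ follows.

*Step 4: the ball.* Fix $\rho''\in(\rho',\rho)$ and put $p=f+\rho''e$. If $z$ is the $V$-component of a point of $B(p,1)$, then
$$\Big\langle\frac{\widetilde v_n}{|\widetilde v_n|},z-y_n\Big\rangle\ge\rho''\Big(\frac1{\rho'}-4c_2\Big)-1-2\omega\ge\frac{|\widetilde v_n|}\lambda,$$
provided that $\omega$ and $c_2$ were chosen small enough. Hence $\widetilde\ell_n(z)\le0$ for all $n$, and $B(p,1)\subset\Gamma$. Finally, $|x_n-p|\le\rho''+O(\omega)<\rho$. □

**Theorem 2.** *Let $0\le\delta<1$, $\lambda\in(0,2]$, $k\ge1$, and $\rho>\rho_k(\delta)$. There are a $\delta$-Hilbertian renorming $E_1$ of $\ell_2$ and $q\in(0,1)$ with the following property. For every sequence $0\le\alpha_n\le q^n$, there are a problem (1), with $E_2$ a Hilbert space, and a starting point such that (2) converges, $\rho^*<\rho$, and*
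$$N(\varepsilon)\ge c\log^k(1/\varepsilon)\quad\text{for all small }\varepsilon,$$
*where $c>0$. Moreover, $B(p,1)\subset\Gamma$ and $\sup_n|x_n-p|<\rho$ for some $p$.*

*Proof.* If $\delta=0$, take $\delta_0=0$. Otherwise, use continuity to choose $\delta_0\in(0,\delta)$ with $\rho_k(\delta_0)<\rho$. Start with Lemma 7(a), regarded as a chain with parameters $(\delta_0,1)$. Apply Lemma 7(b) $k-1$ times, with $a=3$ and a small $\eta$.

As $\eta\to0$, the successive parameters tend to $(\delta_0,\rho_j(\delta_0))$. Since $\delta_0\rho_j(\delta_0)<1$, each application is permitted. By (11), each application raises the power of $\log(1/\tau)$ by one. If $\delta=0$, the first parameter remains zero. Lemma 9 completes the proof. □

**Theorem 3.** *Let $0<\delta<1$, $\lambda\in(0,2]$, $\rho>1/\delta$, and*
$$0<\gamma<\Big(1+\log_2\frac{\delta\rho}{\delta\rho-1}\Big)^{-1}.\tag{18}$$
*Then the conclusion of Theorem 2 holds with the bound $N(\varepsilon)\ge c\,\varepsilon^{-\gamma}$.*

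*Proof.* Choose $b>2\delta\rho/(\delta\rho-1)$ with $1/\log_2b>\gamma$. Then $b/(b-2)<\delta\rho$. So there are $K>b/(b-2)$ and $\rho'\in(1,\rho)$ with $\delta'=K/\rho'<\delta$.

Apply Lemma 7(b) to the family of Lemma 8, with $\delta_0=1/\rho'$. For this choice, $\Phi_{\delta_0}(\rho')=\rho'$. Take $\eta$ so small that $(1+\eta)\delta'<\delta$ and $\rho'+\eta<\rho$. Take $a$ so large that $(a-2)/(a\log_2b)>\gamma$. The last term of (11) gives $N_0(\tau)\ge c\tau^{-\gamma}$ for small $\tau$. Now apply Lemma 9. □

**Remark 1.** Suppose that $\lambda\le2(1-\delta)/(1+\delta)$, so that (8) holds in every $\delta$-Hilbertian space. If $\rho_k<\rho\le\rho_{k+1}$, Theorems 1 and 2 show that $k$ is the exact logarithmic exponent for the class of problems with $\rho^*<\rho$. Theorems 1 and 3 show that the constant $1$ in the condition $\delta\rho^*<1$ cannot be increased, for any $\delta>0$.

## 4. Application

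We first apply the results in Hilbert space, where the exponent can be read from the initial data. The value $\lambda=1$ is the one used in [6].

**Corollary 1.** *Let $E_1$ be a Hilbert space, $\lambda\in(0,2]$, and $\alpha_n=O(q^n)$ for some $q<1$. If $B(p,r)\subset\Gamma$ and $|x_1-p|\le R$, where $R>r$, then*
$$N(\varepsilon)=O\big(\log^{k}(1/\varepsilon)\big),\qquad k=\lceil R^2/r^2\rceil-1.$$
*For every $R>r$ and all sufficiently fast geometric anchoring, some problem in $\ell_2$ attains this order. In particular, the bound $O(\log(1/\varepsilon))$ holds for all such problems if and only if $R\le\sqrt2\,r$.*

*Proof.* We may assume $x_1\notin\Gamma$. Put $D_n=|x_1-p|^2-|x_n-p|^2$. By (9), $D_2>0$ and $D_{n+1}\ge(1-\alpha_n)D_n$. Since $\prod(1-\alpha_n)>0$, we have $|x^*-p|<R$. Thus $\rho^*<R/r\le\sqrt{k+1}$, and Theorem 1 applies. Since $R/r>\sqrt k$, Theorem 2 gives the example after scaling. □

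Next, we consider Algorithm 2 of [6] for the split common fixed point problem $x=Sx$, $Ax=TAx$. Its step factor is determined by the best smoothness constant of $E_1$. The following result respects that choice.

**Corollary 2.** *For every $\delta\in(0,1)$, there is a $\delta$-Hilbertian renorming $E_1$ of $\ell_2$ with the following property. For each $\gamma<1$, there is $q\in(0,1)$ such that, for every sequence $0<\alpha_n\le q^n$, Algorithm 2 of [6] needs at least $c\,\varepsilon^{-\gamma}$ iterations to reach $\|Ax_n-TAx_n\|\le\varepsilon$, for all small $\varepsilon$, on some problem and starting point. In this problem, $S=I$, $T$ is a metric projection in a Hilbert space, and the solution set has interior.*

*Proof.* Let $S=I$ and $T=P_Q$, with $E_2$ a Hilbert space. The set $Q_n$ in that algorithm is the half-space of points at least as close to $P_QAx_n$ as to $Ax_n$. Hence $(I-P_{Q_n})Ax_n=r_n/2$, and the algorithm is (2) with $\lambda=1/(2\sigma(E_1))$.

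Let $\sigma_\delta<\infty$ be the supremum of $\sigma(E)$ over separable $\delta$-Hilbertian spaces. On an $\ell_2$-sum, the duality mapping acts coordinatewise. Such a sum of $\delta$-Hilbertian spaces is therefore $\delta$-Hilbertian, and its smoothness constant is the supremum of the constants of the summands.

Take the $\ell_2$-sum of two sequences of spaces. The first is a maximizing sequence for $\sigma_\delta$. The second is given by Theorem 3 with $\lambda=1/(2\sigma_\delta)$ and $\gamma_j\uparrow1$; this is possible because the bound in (18) tends to $1$ as $\rho\to\infty$. The sum has smoothness constant $\sigma_\delta$. Extend the operator of the $j$th example by zero on the other summands. Its trajectory is unchanged, and its solution set still has interior. □

The same argument with $\lambda=1/\sigma_\delta$ applies to Corollary 2 of [6]. Its Hilbert space counterpart needs no extra summand, since then $\sigma(E_1)=1$.

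## 5. Numerical Examples

We evaluate the formulas above for a few parameters. The values in Table 1 are obtained from (3) and are rounded to three decimals.

**Table 1: Thresholds for the logarithmic exponent.**

| $\delta$ | $\rho_2$ | $\rho_3$ | $\rho_4$ | $\rho_5$ | $\lim\rho_k$ |
|---|---|---|---|---|---|
| $0$ | 1.414 | 1.732 | 2.000 | 2.236 | $\infty$ |
| $0.2$ | 1.291 | 1.497 | 1.659 | 1.793 | 5 |
| $0.5$ | 1.155 | 1.254 | 1.326 | 1.382 | 2 |

**Example 1.** Take $\lambda=1$ and consider the problems with $\rho^*<1.7$. The exact worst-case order is $\log^2(1/\varepsilon)$ in Hilbert space. It is $\log^4(1/\varepsilon)$ over the $0.2$-Hilbertian spaces.

**Example 2.** For $\rho^*<10$, the exact order in Hilbert space is $\log^{99}(1/\varepsilon)$. For $\delta=0.2$, Theorem 3 gives problems that need $c\,\varepsilon^{-\gamma}$ iterations for any prescribed $\gamma<1/2$. If $10$ is replaced by $50$, any $\gamma\le0.86$ occurs.

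## 6. Conclusion

For the scheme (2) with geometric anchoring and the step restriction (8), an interior solution always improves the estimate $N(\varepsilon)=O(1/\varepsilon)$ by a power. Below the threshold $\delta\rho^*=1$, the count is polylogarithmic, with the sharp exponent given by (3). Above it, polynomial counts occur, and no power less than one is valid throughout the class of spaces in [6]. Our upper bounds do not cover a general auxiliary mapping $S$, and we have not determined the exact power for given $\delta$ and $\rho>1/\delta$.
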